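\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Rmis}{\mathcal{R}_{\mathrm{mis}}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A short proof of the excess risk bounds for LDA with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pattern-by-Pattern (P-b-P) linear discriminant analysis (LDA) classifies an incomplete input by applying Fisher's rule to its observed coordinates. Reyero Lobo, Ayme, Boyer and Scornet bounded its excess risk at the rate $\sqrt{d/n}$, for a known covariance and data Missing Completely At Random (MCAR). We give a short, self-contained proof of their theorem, with the same constants. It combines the optimality of the plug-in rule in the fitted model with the mean squared error of a scalar average. Neither the Bayes risk nor any covariance between estimated coordinates is computed, and the distribution of the missing pattern may be arbitrary. The same argument sharpens their theorem for data Missing Not At Random (MNAR).
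\end{abstract}

\section{Introduction}

When inputs may be incomplete at prediction time, a classifier in dimension $d$ has to cope with up to $2^d$ sets of observed variables. How much these problems have in common depends on the missingness mechanism \citep{rubin}. With Gaussian classes and MCAR data they share one set of parameters, whereas with MNAR data they may be unrelated.

\medskip\noindent\textbf{Estimation}\quad
\citet{caizhang} estimate a sparse discriminant direction from a training sample with MCAR entries. They obtain minimax rates for classifying a fully observed test point.

\medskip\noindent\textbf{Regression}\quad
For incomplete test points, P-b-P linear predictors are studied by \citet{lemorvan} and \citet{ayme}. The latter fit only the frequent patterns, and derive a risk bound that adapts to the pattern distribution.

\medskip\noindent\textbf{Classification}\quad
\citet{sell} treat the nonparametric problem, and \citet{muller} show that P-b-P logistic regression approximates the Bayes probabilities in Gaussian pattern mixtures. Our starting point is the work of \citet{primer}. Their main finite-sample result (Theorem~5.6) bounds the excess risk of P-b-P LDA with MCAR data, and their Theorem~5.10 is its MNAR counterpart. We know of no proof of these two theorems other than the original ones.

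\medskip\noindent\textbf{Contributions}\quad
We reprove the MCAR theorem in two short steps. First, we bound the excess risk by the error on the means, by comparing the true model with the fitted one (Section~\ref{sec:bayes}). Second, we bound this error one coordinate at a time (Section~\ref{sec:mcar}). This removes the matrix computation that makes up most of the original proof, along with the assumption that the missingness indicators are i.i.d. We then recover the MNAR theorem, with a smaller constant and no remainder term (Section~\ref{sec:mnar}). The origin of each ingredient is given in Remark~\ref{rem:related}. The appendices contain complete proofs, which rely on no cited result.

\section{Preliminaries on classification with missing values}

\paragraph{Missing data}
Consider an input $X\in\R^d$, a label $Y\in\{-1,1\}$ and a pattern $M\in\{0,1\}^d$, where $M_j=1$ means that $X_j$ is hidden. Write $\obs(m)=\{j:m_j=0\}$, $p_m=\P(M=m)$ and $\M=\{m:p_m>0\}$. A subscript $\obs(m)$ selects the corresponding subvector or principal submatrix.

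\paragraph{Supervised learning}
Let $(X_i,M_i,Y_i)_{1\le i\le n}$ be i.i.d.\ copies of the test point $(X,M,Y)$, independent of it. The learner sees $\mathcal D_n=(X_{i,\obs(M_i)},M_i,Y_i)_{1\le i\le n}$. The risk of a classifier $h$ is
\[
\Rmis(h)=\P\big(h(X_{\obs(M)},M)\neq Y\big),
\]
where the probability also runs over $\mathcal D_n$ if $h$ is learned from it. We denote by $h^\star$ a Bayes classifier, that is, a minimizer of $\Rmis$.

\section{Pattern-by-pattern Linear Discriminant Analysis}

\subsection{Bayes optimality in the fitted model}\label{sec:bayes}

The following model covers both settings of this paper.

\begin{assumption}[Gaussian classes on each pattern]\label{ass:gpmm}
For $m\in\M$ and $k=\pm1$, we have $\P(M=m,Y=k)=p_m/2$ and, conditionally on this event, $X_{\obs(m)}\sim\mathcal N(\mu_{m,k},\Sigma_m)$. The matrices $\Sigma_m$ are known and positive definite.
\end{assumption}

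Any family $\nu=(\nu_{m,k})$ of candidate means defines a P-b-P LDA rule
\begin{equation}\label{eq:rule}
h_\nu(x,m)=\mathrm{sign}\Big((\nu_{m,1}-\nu_{m,-1})^\top\Sigma_m^{-1}\Big(x-\frac{\nu_{m,1}+\nu_{m,-1}}{2}\Big)\Big),
\end{equation}
with $\mathrm{sign}(0)=1$. The family of true means is denoted by $\mu$.

\begin{propo}[Cost of using wrong means]\label{prop:plug}
Under Assumption~\ref{ass:gpmm}, $h_\mu$ is a Bayes classifier, and every family $\nu$ computed from $\mathcal D_n$ satisfies
\[
\Rmis(h_\nu)-\Rmis(h^\star)\le\frac{2}{\sqrt{2\pi}}\,\E\big\|\Sigma_M^{-1/2}(\nu_{M,Y}-\mu_{M,Y})\big\|.
\]
\end{propo}

The reason is that $h_\nu$ would be optimal if the means were $\nu$, and that moving the means changes the risk of any linear rule by at most half of the right-hand side. The proof is in Appendix~\ref{app:plug}.

\subsection{Finite-sample bound for MCAR data}\label{sec:mcar}

\begin{assumption}[MCAR]\label{ass:mcar}
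The pattern $M$ is independent of $(X,Y)$.
\end{assumption}

\begin{assumption}[Balanced LDA]\label{ass:lda}
For $k=\pm1$, we have $\P(Y=k)=1/2$ and $X\mid Y=k\sim\mathcal N(\mu_k,\Sigma)$, where $\Sigma$ is known and positive definite.
\end{assumption}

Together, these imply Assumption~\ref{ass:gpmm} with $\mu_{m,k}=\mu_{k,\obs(m)}$ and $\Sigma_m=\Sigma_{\obs(m)}$. Each coordinate of $\mu_k$ is estimated by averaging its available values:
\begin{equation}\label{eq:muhat}
\widehat\mu_{k,j}=\frac{1}{N_{k,j}}\sum_{i=1}^nX_{i,j}\ind_{Y_i=k,\,M_{i,j}=0},
\qquad
N_{k,j}=\sum_{i=1}^n\ind_{Y_i=k,\,M_{i,j}=0},
\end{equation}
and $\widehat\mu_{k,j}=0$ if $N_{k,j}=0$. Let $\widehat h$ be the rule \eqref{eq:rule} with $\nu_{m,k}=\widehat\mu_{k,\obs(m)}$.\footnote{This is the classifier (6) of \citet{primer}, where the matrix printed as $\Sigma^{-1}$ stands for $(\Sigma_{\obs(m)})^{-1}$. We read this matrix, and the norms $\|\mu\|_\infty$ and $\|\mu_m\|$ below, as they are used in their proofs.} Set
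\[
\|\mu\|_\infty=\max_{k,j}|\mu_{k,j}|,\qquad \kappa=\frac{\max_j\Sigma_{j,j}}{\lmin(\Sigma)},\qquad \eta_j=\P(M_j=1).
\]

\begin{theorem}[P-b-P LDA with MCAR data]\label{th:mcar}
Grant Assumptions~\ref{ass:mcar} and~\ref{ass:lda}. For every $n\ge1$,
\begin{equation}\label{eq:general}
\Rmis(\widehat h)-\Rmis(h^\star)\le\frac{2}{\sqrt{2\pi}}
\Bigg(\frac{1}{\lmin(\Sigma)}\sum_{j=1}^d\bigg[\|\mu\|_\infty^2(1-\eta_j)\Big(\frac{1+\eta_j}{2}\Big)^n+\frac{4\Sigma_{j,j}}{n+1}\bigg]\Bigg)^{1/2}.
\end{equation}
In particular, if $\eta_j=\eta$ for all $j$,
\begin{equation}\label{eq:source}
\Rmis(\widehat h)-\Rmis(h^\star)\le\frac{2}{\sqrt{2\pi}}
\bigg(\Big(\frac{1+\eta}{2}\Big)^n\frac{\|\mu\|_\infty^2\,d(1-\eta)}{\lmin(\Sigma)}+\frac{4\kappa d}{n}\bigg)^{1/2},
\end{equation}
which is at most $2\sqrt{\kappa d/n}$ for all sufficiently large $n$.
\end{theorem}

The proof is in Appendix~\ref{app:mcar}. Inequality \eqref{eq:source} and the resulting rate form Theorem~5.6 of \citet{primer}, who also require $M_1,\dots,M_d$ to be independent.

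The argument shows why the leading term does not involve $\eta$. The error on coordinate $j$ has a variance of order $1/(n(1-\eta_j))$. It matters only when the test point reveals that coordinate, which happens with probability $1-\eta_j$.

\begin{remark}[Related work and comparison of the proofs]\label{rem:related}
The inequality of Proposition~\ref{prop:plug} is already in the appendix of \citet{primer}. From them we keep this intermediate goal, the Lipschitz bound on the Gaussian c.d.f.\ and the use of Jensen's inequality. The proofs differ in two places.

\emph{From the risk to the means.} They derive closed forms for the error probabilities of both $h^\star$ and $\widehat h$, and compare these formulas through a sequence of three lemmas. We use instead the optimality of $\widehat h$ in the fitted model. Controlling a plug-in rule by the distance between the true and fitted distributions is a classical idea; see \citet[Chapter~2]{dgl}, \citet{palmer} and \citet{xu}. Our observation is that it yields exactly the required constant.

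\emph{The error on the means.} They compute the whole matrix $\E[(\widehat\mu_k-\mu_k)(\widehat\mu_k-\mu_k)^\top]$ on each pattern. This takes a three-case analysis of the off-diagonal entries, followed by a decomposition into Hadamard products, a comparison of two inverse moments of the counts and a trace inequality. We bound the Mahalanobis norm by the Euclidean norm \emph{before} taking expectations, so that none of these steps arises. Only the first inverse moment of a binomial variable remains (Lemma~\ref{lem:binom}).
\end{remark}

\begin{remark}[Comparison with complete data]
Corollary~5.7 of \citet{primer} adds to \eqref{eq:source} a separate bound, their Proposition~5.4, on the gap between the Bayes risks with and without missing values. Their two theorems do not depend on that bound. We leave it aside because it can fail for an anisotropic $\Sigma$. Take $d=2$, independent indicators with $\eta=0.1$, and $\mu_1-\mu_{-1}=(1,1)$. Let $\Sigma$ have eigenvalues $2$ and $L\ge2$ along $(1,1)$ and $(1,-1)$. The complete-data Bayes risk is $\Phi(-1/2)$, with $\Phi$ the standard Gaussian c.d.f., while the Bayes risk on each incomplete pattern tends to $1/2$ as $L\to\infty$. The gap thus tends to $0.19\,(\Phi(1/2)-1/2)>0.036$, but the stated bound is at most $0.005+0.09/(2\sqrt{2\pi})<0.023$.
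\end{remark}

\subsection{Extension to MNAR data}\label{sec:mnar}

Under Assumption~\ref{ass:gpmm} alone, the means have to be estimated separately on each pattern. Let $N_{m,k}$ be the number of indices $i$ with $(M_i,Y_i)=(m,k)$, and fix a threshold $\tau>0$. Define $\widetilde\mu_{m,k}$ as the average of the corresponding vectors $X_{i,\obs(m)}$ if $N_{m,k}>n\tau$, and as $0$ otherwise. Set
\[
\widetilde h=h_{\widetilde\mu},\qquad \|\mu_m\|=\max_{k}\|\mu_{m,k}\|,\qquad r_m=\frac{\|\mu_m\|}{\sqrt{\lmin(\Sigma_m)}},
\]
with $r_m=0$ if $\obs(m)$ is empty.

\begin{theorem}[P-b-P LDA with MNAR data]\label{th:mnar}
Grant Assumption~\ref{ass:gpmm}. For every $n\ge1$ and $\tau\ge\sqrt{d/n}$,
\[
\Rmis(\widetilde h)-\Rmis(h^\star)\le\sum_{m\in\M}\frac{4+8r_m}{\sqrt{2\pi}}\,\min(\tau,p_m).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mnar}. This result implies Theorem~5.10 of \citet{primer}, whose bound has $8r_m/\sqrt{\pi}$ in place of $8r_m/\sqrt{2\pi}$ and contains the additional term $\sqrt{2/\pi}\sum_{m:\,p_m\ge\tau}r_mp_m(1-p_m)^{n/2}$. The weights $\min(\tau,p_m)$ are those of the pattern complexity introduced by \citet{ayme}.

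\section{Conclusion}

Both finite-sample theorems on P-b-P LDA follow from one comparison between the true and fitted models and one binomial inequality. With MCAR data, the pattern distribution enters the bound only through its marginals. We do not claim that the rate $\sqrt{d/n}$ is optimal. Faster rates are known for complete test points when the classes are separated \citep{caizhang}, and reaching them here would require a finer comparison than Proposition~\ref{prop:plug}.

\appendix

\paragraph{Notations.}
The norm $\|\cdot\|$ is Euclidean, and $0/0=0$. The standard Gaussian c.d.f.\ $\Phi$ is $(1/\sqrt{2\pi})$-Lipschitz. On the pattern with no observed coordinate, all the rules \eqref{eq:rule} predict $1$ and all norms are zero.

\section{(Fitted model) Proof of Proposition~\ref{prop:plug}}\label{app:plug}

\begin{proof}
Since $\mathcal D_n$ is independent of the test point, it suffices to treat a fixed $\nu$ and then integrate over $\mathcal D_n$. Let $f_{m,k}$ be the density of $\mathcal N(\nu_{m,k},\Sigma_m)$. If the means were $\nu$, the risk of a classifier $h$ would be
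\[
\risk_\nu(h)=\sum_{m\in\M}\sum_{k=\pm1}\frac{p_m}{2}\int_{\{x:\,h(x,m)\ne k\}}f_{m,k}(x)\,dx.
\]
This is minimized by predicting, at each $(x,m)$, a label with the larger density. The argument of the sign in \eqref{eq:rule} is $\log(f_{m,1}(x)/f_{m,-1}(x))$, so $h_\nu$ minimizes $\risk_\nu$. In particular, $h_\mu$ minimizes $\risk_\mu=\Rmis$.

Let $h$ be $h_\mu$ or $h_\nu$. Each set $\{x:h(x,m)\ne k\}$ is empty, the whole space or a half-space. In the first two cases, its probability under $\mathcal N(a,\Sigma_m)$ does not depend on $a$. In the third case, write it, up to its boundary, as $\{x:u^\top\Sigma_m^{-1/2}x\le t\}$ with $\|u\|=1$. Its probability is then $\Phi(t-u^\top\Sigma_m^{-1/2}a)$. The Lipschitz property of $\Phi$ therefore gives
\[
|\risk_\mu(h)-\risk_\nu(h)|\le\delta:=\frac{1}{\sqrt{2\pi}}\sum_{m\in\M}\sum_{k=\pm1}\frac{p_m}{2}\big\|\Sigma_m^{-1/2}(\nu_{m,k}-\mu_{m,k})\big\|.
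\]
Hence
\[
\risk_\mu(h_\nu)\le\risk_\nu(h_\nu)+\delta\le\risk_\nu(h_\mu)+\delta\le\risk_\mu(h_\mu)+2\delta,
\]
which is the claim, because $p_m/2=\P(M=m,Y=k)$.
\end{proof}

\section{(LDA + MCAR) Proof of Theorem~\ref{th:mcar}}\label{app:mcar}

\begin{proof}
Let $q_j=\P(Y=k,M_j=0)=(1-\eta_j)/2$. Every principal submatrix of $\Sigma$ satisfies $\Sigma_{\obs(m)}\succeq\lmin(\Sigma)I$, and $(M,Y)$ is independent of $\mathcal D_n$. Thus
\begin{align}
\E\big\|\Sigma_{\obs(M)}^{-1/2}(\widehat\mu_Y-\mu_Y)_{\obs(M)}\big\|^2
&\le\frac{1}{\lmin(\Sigma)}\,\E\sum_{j=1}^d\ind_{M_j=0}\,(\widehat\mu_{Y,j}-\mu_{Y,j})^2\notag\\
&=\frac{1}{\lmin(\Sigma)}\sum_{j=1}^d\sum_{k=\pm1}q_j\,\E(\widehat\mu_{k,j}-\mu_{k,j})^2.\label{eq:coord}
\end{align}
Fix $(k,j)$. The count $N=N_{k,j}$ is binomial with parameters $(n,q_j)$. If $N=0$, then $\widehat\mu_{k,j}=0$. Otherwise, given the training labels and patterns, $\widehat\mu_{k,j}$ is an average of $N$ independent variables with mean $\mu_{k,j}$ and variance $\Sigma_{j,j}$. Using $\ind_{N>0}/N\le2/(1+N)$ and Lemma~\ref{lem:binom}, we get
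\[
q_j\,\E(\widehat\mu_{k,j}-\mu_{k,j})^2
=q_j(1-q_j)^n\mu_{k,j}^2+q_j\Sigma_{j,j}\,\E\Big[\frac{\ind_{N>0}}{N}\Big]
\le q_j(1-q_j)^n\|\mu\|_\infty^2+\frac{2\Sigma_{j,j}}{n+1}.
\]
Insert this into \eqref{eq:coord}. Proposition~\ref{prop:plug} and Jensen's inequality $\E\|V\|\le(\E\|V\|^2)^{1/2}$ then give \eqref{eq:general}.

Inequality \eqref{eq:source} follows from $\Sigma_{j,j}\le\kappa\lmin(\Sigma)$. The first term under its square root is zero if $\eta=1$ and decays geometrically in $n$ otherwise. It is therefore eventually at most $\kappa d/n$, and $2\sqrt5/\sqrt{2\pi}<2$ gives the last claim.
\end{proof}

\section{(LDA + MNAR) Proof of Theorem~\ref{th:mnar}}\label{app:mnar}

\begin{proof}
Fix $(m,k)$. The count $N=N_{m,k}$ is binomial with parameters $(n,p_m/2)$. Let $V=\Sigma_m^{-1/2}(\widetilde\mu_{m,k}-\mu_{m,k})$. If $N\le n\tau$, then $\|V\|\le r_m$. Otherwise, given the training labels and patterns, $V\sim\mathcal N(0,I/N)$ in dimension at most $d$. Thus
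\[
\E\|V\|\le a+r_mb,\qquad\text{where}\quad a=\E\big[\sqrt{d/N}\,\ind_{N>n\tau}\big],\quad b=\P(N\le n\tau).
\]
Clearly $b\le1$. Also $a\le1$, since $N>n\tau$ forces $\tau<1$ and hence $N>n\tau^2\ge d$.

Next, Lemma~\ref{lem:binom} gives $p_m\E[1/(1+N)]\le2/n$. By Jensen's inequality for $a$ and Markov's inequality for $b$,
\[
(p_ma)^2\le p_m\,\E\Big[\frac{2d}{1+N}\Big]\le\frac{4d}{n}\le4\tau^2,
\qquad
p_mb\le p_m\,\E\Big[\frac{1+n\tau}{1+N}\Big]\le\frac{2(1+n\tau)}{n}\le4\tau,
\]
where the last step uses $n\tau\ge\sqrt{nd}\ge1$. Altogether, $p_m\E\|V\|\le(2+4r_m)\min(\tau,p_m)$. By Proposition~\ref{prop:plug}, the excess risk is at most $1/\sqrt{2\pi}$ times the sum of these quantities over $m\in\M$ and $k=\pm1$, which is the stated bound.
\end{proof}

\section{Technical result}

The next inequality is standard \citep[see][Lemma~A.2]{dgl}. We include the folklore proof by symmetry.

\begin{lemma}[Inverse binomial moment]\label{lem:binom}
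If $N$ is binomial with parameters $(n,q)$, where $q\in[0,1]$, then $q\,\E[1/(1+N)]\le1/(n+1)$.
\end{lemma}

\begin{proof}
Let $B_0,\dots,B_n$ be i.i.d.\ Bernoulli variables with parameter $q$, and let $S$ be their sum. Conditioning on $B_0$ shows that the left-hand side equals $\E[B_0/S]$. The $n+1$ ratios $B_i/S$ have the same distribution, and their sum is at most $1$.
\end{proof}

\end{document}
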